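# Optimal Deterministic Rates of Strong Convergence for Hierarchical Variational Inequalities with a Strongly Monotone, Generalized Lipschitzian Upper Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study hierarchical variational inequalities with a monotone Lipschitzian lower level and a strongly monotone, hemicontinuous, generalized Lipschitzian upper level. For every prescribed bound on the distance from the regularization path to the solution, we determine the worst-case number of evaluations that deterministic methods need to approximate the solution in norm in an infinite-dimensional Hilbert space. The answer is an explicit formula, exact up to absolute constants in the number of evaluations and in the accuracy. One method attains it for all such bounds simultaneously. The method uses the Lipschitz and monotonicity constants, but no information about the path. When both mappings are gradients, an accelerated version attains a smaller formula, which is again optimal. Under a Hölder error bound of order $p\ge2$ and with a Lipschitzian upper level, the optimal error after $n$ evaluations has order $n^{-1/(2(p-1))}$ in general and $n^{-1/(p-1)}$ for gradients.

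**Keywords:** hierarchical variational inequality problem; iterative regularization; generalized Lipschitzian mapping; strong convergence; oracle complexity

**MSC:** 47H05; 47J25; 65K15; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $A:H\to H$, write $\mathrm{VI}(C,A)$ for the set of $x^*\in C$ satisfying $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in C$. Given a strongly monotone mapping $F$, the hierarchical variational inequality problem (HVIP) asks for

$$\hat x\in \mathrm{VI}(C,A)\quad\text{with}\quad \langle F\hat x,x-\hat x\rangle\ge0\quad\forall x\in \mathrm{VI}(C,A).\tag{1}$$

The classical approach, due to Browder [1] and to Bakushinskii and Polyak [2], follows the *regularization path* $x_\beta\in\mathrm{VI}(C,A+\beta F)$ as $\beta\to0$. In 2020, Hieu et al. [3] combined it with extragradient steps. In 2021, Jiang, Wang and Yao [4] added multi-step inertia. One of their methods is

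$$\begin{cases}w_n=x_n+\sum_i\alpha_{i,n}(x_{n-i+1}-x_{n-i}),\\ y_n=P_C[w_n-\lambda_n(Aw_n+\beta_nFw_n)],\\ x_{n+1}=y_n-\lambda_n(Ay_n-Aw_n).\end{cases}\tag{2}$$

They proved strong convergence when $F$ is only generalized Lipschitzian and hemicontinuous, and observed numerically that inertia saves iterations. Their theorems give no rate. This leaves three questions. How fast can $\|x_n-\hat x\|$ tend to zero? How should the regularization parameter be chosen? What is lost by weakening the Lipschitz condition?

Later work gives rates for gaps, residuals and objective values, with stronger conclusions under error bounds or the Attouch–Czarnecki condition [5–10]. The sharper guarantees generally require parameters matched to that condition. For example, Samadi and Yousefian [5] obtain linear convergence under weak sharpness when a threshold for $\beta$ is available. Chen et al. [6] tune a penalty parameter to a Hölder error bound. Zhang et al. [11] showed that, without additional assumptions, zero-respecting methods have no uniform rate for the absolute upper-level error. For linear equations under power-type source conditions, optimal rates go back to Nemirovsky [12].

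In this paper we answer the three questions in the worst-case sense. Suppose that $A$ is monotone and $L$-Lipschitzian, that $F$ is $\eta$-strongly monotone and hemicontinuous, and that $\|Fx-Fy\|\le K\|x-y\|+\delta$, where $K$ is taken at least $32\eta$. Suppose that $\|x_0-\hat x\|\le R$ and $\|x_\beta-\hat x\|\le\omega(\beta)\le R$, where $\omega$ is nondecreasing and tends to zero with $\beta$. Every problem satisfies such bounds. With $b$ the generalized inverse of $\omega$, put

$$N(\varepsilon)=\int_\varepsilon^R\Big(\frac{L}{\eta\,b(r)}\Big)^{s}\frac{dr}{r}+\Big(\frac{\delta}{\eta\varepsilon}\Big)^2,\qquad 0<\varepsilon\le R/2.\tag{3}$$

Here $s=1$ in general, and $s=\frac12$ when $A$ and $F$ are gradients. We prove the following.

- A method that knows $L,K,\eta,\delta$, but not $\omega$, $R$ or $\varepsilon$, has error at most $3\varepsilon$ after $O(N(\varepsilon))$ evaluations (Theorem 1).
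- In infinite dimension, for every $\omega$, no deterministic method guarantees error $\varepsilon/8$ with $N(\varepsilon)/128$ evaluations, even if it knows $\omega$ (Theorem 2).
- In the same model, the method also has the optimal order under Hölder error bounds of order $p\ge2$ when $\delta=0$ (Theorem 3).

Several ingredients are known. Geometric continuation in the regularization parameter is used in [13]. Adaptation to unknown growth by grid search or parallel copies, at a logarithmic cost, is studied in [14,15]. The lower bounds use the resisting-oracle technique [12,16,17] and a smoothed maximum function as in [18].

To our knowledge, the three theorems are new. They rest on a proximal test that decides when to decrease $\beta$ at only a constant-factor cost, on a chain whose difficulty adds up over the scales of an arbitrary $\omega$, and on a hard instance built from a sorting pass.

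## 2. Preliminaries

We use the conditions of [4], with the two constants in the generalized Lipschitz condition kept separate.

**(CD1)** $A$ is monotone on $C$ and $L$-Lipschitzian on $H$.

**(CD2)** $F$ is $\eta$-strongly monotone and hemicontinuous on $H$, and $\|Fx-Fy\|\le K\|x-y\|+\delta$ for all $x,y$.

**(CD3)** $S:=\mathrm{VI}(C,A)\neq\emptyset$.

The setting of [4] is $\delta=K$, and the Lipschitzian setting is $\delta=0$. Since $K$ is only an upper bound, **we always take $K\ge32\eta$**.

The *case $s=1$* refers to all problems satisfying these conditions. The *case $s=\frac12$* refers to those for which also $A=\nabla g$ and $F=\nabla f$, with $f,g$ convex and Gâteaux differentiable. Then (1) minimizes $f$ over the minimizers of $g$ on $C$.

A strongly monotone hemicontinuous variational inequality has exactly one solution, so $\hat x$ and $x_\beta$ are well defined.

**Lemma 1** ([4], inequality (13) and Lemma 7)**.** *Under (CD1)–(CD3), $\|x_\beta-\hat x\|\le\|F\hat x\|/\eta$ for all $\beta>0$, and $x_\beta\to\hat x$ as $\beta\to0^+$.*

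**Definition 1.** *A profile is a nondecreasing function $\omega:(0,L/K]\to[0,R]$ with $\omega(0^+)=0$. Set*

$$b(r)=\sup\{\beta\in(0,L/K]:\omega(\beta)\le r\},\qquad \kappa(r)=\frac{L}{\eta\,b(r)}.$$

*For a fixed starting point $x_0$, the class $\mathcal P_s(\omega,R)$ consists of the problems in case $s$ with $x_0\in C$, $\|x_0-\hat x\|\le R$, and $\|x_\beta-\hat x\|\le\omega(\beta)$ for $0<\beta\le L/K$.*

The function $\kappa$ is finite, nonincreasing and at least $K/\eta$. We write $I(\varepsilon)=\int_\varepsilon^R\kappa(r)^s\,dr/r$ for the first term of (3). By Lemma 1, every problem with $x_0\in C$ lies in such a class: take $\omega(\beta)=\sup_{0<\beta'\le\beta}\|x_{\beta'}-\hat x\|$ and $R$ large enough.

**Definition 2.** *A call at $x\in H$ returns $Ax$ and $Fx$, and also $g(x)$ and $f(x)$ if $s=\frac12$. A deterministic method chooses each call point and its output as arbitrary functions of $C$, the parameters of the class, and the previous answers.*

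This includes (2), with any number of inertial terms and any deterministic parameter rules.

The next lemma is a standard robustness property of the extragradient method [19] and of the accelerated gradient method in the form of [20]; compare [21,22]. We prove it to fix the constants.

**Lemma 2.** *Let $T$ be hemicontinuous and $\mu$-strongly monotone on $C$, with $\|Tx-Ty\|\le\Lambda\|x-y\|+\Delta$ and $Q:=\Lambda/\mu\ge1$. If $s=\frac12$, assume that $T=\nabla\phi$. Let $z^*\in\mathrm{VI}(C,T)$. From any $z\in C$, at most $12Q^s$ evaluations of $T$ produce a point $\mathcal S(T,z)\in C$ with*

$$\|\mathcal S(T,z)-z^*\|\le\tfrac12\|z-z^*\|+\frac{3\Delta}{\mu Q^{s/2}}.\tag{4}$$

**Proof.** Let $s=1$ and $\lambda=1/(2\Lambda)$. Starting from $z$, iterate $w=P_C(x-\lambda Tx)$ and $x^+=P_C(x-\lambda Tw)$. The projection inequalities give

$$\|x^+-z^*\|^2\le\|x-z^*\|^2-\|x-w\|^2-\|w-x^+\|^2+2\lambda\langle Tx-Tw,x^+-w\rangle-2\lambda\langle Tw,w-z^*\rangle .$$

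The third and fourth terms on the right sum to at most $\lambda^2\|Tx-Tw\|^2\le\frac12\|x-w\|^2+\Delta^2/(2\Lambda^2)$. The last term is at most $-\|w-z^*\|^2/Q$. Moreover,

$$\tfrac12\|x-w\|^2+\tfrac1Q\|w-z^*\|^2\ge\frac{\|x-z^*\|^2}{2+Q}.$$

Hence

$$\|x^+-z^*\|^2\le\Big(1-\frac1{3Q}\Big)\|x-z^*\|^2+\frac{\Delta^2}{2\Lambda^2}.$$

After $\lceil5Q\rceil$ steps, the squared error is at most $\frac14\|z-z^*\|^2+3\Delta^2/(2\mu^2Q)$. This gives (4).

Let $s=\frac12$. Set $z_0=v_0=z$, $t_k=2/(k+2)$, and

$$w_k=(1-t_k)z_k+t_kv_k,\qquad v_{k+1}=P_C\Big(v_k-\frac{Tw_k}{2\Lambda t_k}\Big),\qquad z_{k+1}=(1-t_k)z_k+t_kv_{k+1}.$$

Integration along a segment gives $\phi(x+h)\le\phi(x)+\langle Tx,h\rangle+\Lambda\|h\|^2+\Delta^2/(2\Lambda)$. Apply this at $w_k$, and use convexity and the projection inequality for $v_{k+1}$. With $E_k=\phi(z_k)-\phi(z^*)$, we obtain

$$E_{k+1}\le(1-t_k)E_k+\Lambda t_k^2\big(\|v_k-z^*\|^2-\|v_{k+1}-z^*\|^2\big)+\frac{\Delta^2}{2\Lambda}.$$

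Divide by $t_k^2$ and sum, using $t_0=1$ and $(1-t_k)/t_k^2\le1/t_{k-1}^2$. This yields

$$\frac\mu2\|z_k-z^*\|^2\le E_k\le\frac{4\Lambda\|z-z^*\|^2}{(k+1)^2}+\frac{k\Delta^2}{2\Lambda}.$$

Taking $k=\lfloor6\sqrt Q\rfloor$ gives (4). □

The following elementary estimate lets a cheap, well-conditioned problem measure the distance to the solution of an expensive one.

**Lemma 3.** *Let $0<\beta\le\beta'$ and $z\in C$, and let $\bar z$ solve the variational inequality on $C$ for $x\mapsto Ax+\beta Fx+\eta\beta'(x-z)$. Then*

$$\|z-\bar z\|\le\|z-x_\beta\|\le\frac{2\beta'}{\beta}\|z-\bar z\|.$$

**Proof.** Adding the variational inequalities for $\bar z$ and $x_\beta$ gives

$$\beta\|\bar z-x_\beta\|^2\le\beta'\langle z-\bar z,\bar z-x_\beta\rangle.$$

The inner product is therefore nonnegative, which proves the first inequality. Also $\|\bar z-x_\beta\|\le(\beta'/\beta)\|z-\bar z\|$, which proves the second. □

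## 3. An Adaptive Regularized Method

For $j\ge0$, put

$$\beta_j=2^{-j/s}\frac LK,\qquad \theta_j=\Big(\frac{L}{\eta\beta_j}\Big)^s=2^j\Big(\frac K\eta\Big)^s,\qquad \sigma_j=\frac{3\delta}{\eta\sqrt{\theta_j}}.$$

At level $j$, we use Lemma 2 with $(\Lambda,\mu,\Delta)=(3L,\eta\beta_j,\beta_j\delta)$. These constants are valid for both mappings in Step 1 below. Each use costs at most $36\theta_j$ calls, and the last term of (4) is at most $\sigma_j$.

---

**Algorithm 1** Adaptive regularized method

Run the following stage for $J=0,1,2,\dots$

**Initialization:** Set $z=x_0$ and $j=0$. The stage has budget $64\cdot2^J$.

**Iterative step (one round):** While $j\le J$ and the remaining budget is at least $2^j$, subtract $2^j$ from it and do the following.

*Step 1.* Compute
$$u=\mathcal S(A+\beta_jF,\ z),\qquad v=\mathcal S\big(A+\beta_JF+\eta\beta_j(\cdot-z),\ z\big).$$

*Step 2.* Record $z$ together with $B=4^{J-j+1}(\|v-z\|+\sigma_j)$.

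*Step 3.* If
$$\|u-z\|\le\tfrac18\|v-z\|+7\sigma_j,\tag{5}$$
keep $z$ and set $j:=j+1$. Otherwise keep $j$ and set $z:=u$.

**Output of the stage:** If $j=J+1$, output $z$. Otherwise output a recorded point with the smallest $B$.

---

Let $x^{(n)}$ be the output of the last stage completed within $n$ calls, or $x_0$ if there is none.

**Lemma 4.** *Consider a round at level $j$ of stage $J$. Put $y=x_{\beta_J}$ and $\rho=\|z-x_{\beta_j}\|$.*

(i) *We have $\|z-y\|\le B$.*

(ii) *If (5) holds, then $\|z-y\|\le2\|x_{\beta_j}-y\|+26\sigma_j$.*

(iii) *If (5) fails, then $\|u-x_{\beta_j}\|\le\frac34\rho$ and $B\le48\cdot4^{J-j}\rho$.*

**Proof.** Let $\bar z$ be the exact solution approximated by $v$. Put $a=\|u-z\|$ and $d=\|v-z\|$. By (4),

$$|a-\rho|\le\tfrac12\rho+\sigma_j,\qquad \big|d-\|z-\bar z\|\big|\le\tfrac12\|z-\bar z\|+\sigma_j.\tag{6}$$

Thus $\|z-\bar z\|\le2(d+\sigma_j)$. Since $\beta_j/\beta_J\le4^{J-j}$, Lemma 3 gives (i).

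If (5) holds, then (6) and Lemma 3 give

$$\rho\le2a+2\sigma_j\le\tfrac14d+16\sigma_j\le\tfrac38\|z-y\|+\tfrac{65}4\sigma_j.$$

Substituting this into $\|z-y\|\le\rho+\|x_{\beta_j}-y\|$ proves (ii).

If (5) fails, then $d/8+7\sigma_j<\frac32\rho+\sigma_j$, so $d+48\sigma_j<12\rho$. Hence $\sigma_j<\rho/4$ and $d+\sigma_j<12\rho$. Together with (4), these prove (iii). □

**Theorem 1.** *There is an absolute constant $c_0$ with the following property. For $s\in\{1,\frac12\}$, every profile $\omega$, every problem in $\mathcal P_s(\omega,R)$ and every $0<\varepsilon\le R/2$, Algorithm 1 satisfies*

$$\|x^{(n)}-\hat x\|\le3\varepsilon\qquad\text{for all } n\ge c_0N(\varepsilon).$$

*In particular, $x^{(n)}\to\hat x$ strongly under (CD1)–(CD3), from every $x_0\in C$.*

**Proof.** We first show that any stage $J$ with

$$\theta_J\ge10^4N(\varepsilon)\tag{7}$$

outputs a point within $3\varepsilon$ of $\hat x$.

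Since $I(\varepsilon)\ge(\ln2)\kappa(2\varepsilon)^s$, (7) implies $\beta_J<b(2\varepsilon)$. Thus $y=x_{\beta_J}$ satisfies $\|y-\hat x\|\le2\varepsilon$. The second term of (3) gives $26\sigma_J\le\varepsilon$. It remains to show that the output is within $\varepsilon$ of $y$.

Call a round *decisive* if it records $B\le\varepsilon$, or if it satisfies (5) at level $J$. Suppose that a decisive round is performed within the budget. If the stage ends with $j=J+1$, Lemma 4(ii) bounds the distance from its output to $y$ by $26\sigma_J\le\varepsilon$. Otherwise some recorded $B$ is at most $\varepsilon$, and Lemma 4(i) gives the same bound.

We therefore ignore the budget and bound the amount spent up to and including the first decisive round. Put $\omega_j=\omega(\beta_j)$ and $\omega_{-1}=R$. Fix a level $j$, write $i=J-j$, and let $\rho_j$ be the value of $\|z-x_{\beta_j}\|$ when that level is entered.

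We have $\rho_0\le2R$. Since $\|x_{\beta_k}-y\|\le2\omega_k$ for $k\le J$, Lemma 4(ii) gives, for $j\ge1$,

$$\rho_j\le6\omega_{j-1}+26\sigma_{j-1}\le6\omega_{j-1}+2^{(i+1)/2}\varepsilon.$$

In all cases,

$$\rho_j\le8\cdot2^{i/2}\max\{\omega_{j-1},\varepsilon\}.$$

By Lemma 4(iii), a nondecisive round in which (5) fails has $\rho>\varepsilon/(48\cdot4^i)$, and it multiplies $\rho$ by at most $\frac34$. Any other round ends the level or is decisive. Put $l_j=\ln\max\{1,\omega_{j-1}/\varepsilon\}$. The number of rounds to be counted at level $j$ is then at most

$$2+\frac{\ln384+\frac52\,i\ln2+l_j}{\ln(4/3)}\le23+7i+4l_j.\tag{8}$$

If $j\ge1$ and $\omega_{j-1}>r$, then $b(r)\le\beta_{j-1}$, so $\theta_j\le2\kappa(r)^s$. This last inequality also holds for $j=0$. Since the $\theta_j$ double,

$$\sum_{j=0}^J\theta_jl_j=\int_\varepsilon^R\ \sum_{j\le J:\ \omega_{j-1}>r}\theta_j\ \frac{dr}r\le4I(\varepsilon).\tag{9}$$

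By (7)–(9), the amount spent is at most

$$\sum_{j=0}^J2^j\big(23+7(J-j)+4l_j\big)\le60\cdot2^J+\frac{16I(\varepsilon)}{\theta_0}\le64\cdot2^J.$$

So a decisive round does occur within the budget.

A round at level $j$ uses at most $72\theta_j$ calls. Hence stages $0,\dots,J$ together use fewer than $10^4\theta_J$ calls. Since $\theta_0\le N(\varepsilon)/\ln2$, the first $J$ satisfying (7) has $\theta_J\le2\cdot10^4N(\varepsilon)$. All later stages also satisfy (7), so $c_0=2\cdot10^8$ works. Strong convergence follows because every problem has a profile and $N(\varepsilon)<\infty$. □

**Remark 1.** Lemma 3 measures the distance to $y$ only within a factor of order $4^{J-j}$. This imprecision costs $O(J-j+1)$ extra rounds at level $j$, and $\sum_{j\le J}2^j(J-j+1)=O(2^J)$. That is why adaptation costs no logarithmic factor. We have not tried to make $c_0$ small.

## 4. A Matching Lower Bound for Every Profile

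In the lower bounds, $H$ is infinite-dimensional and $x_0=0$. A mapping $\Psi:H\times\mathbb R^m\to\mathbb R^m$ has the *chain property* if, for every $t\ge1$,

$$u_i=0\ \ \forall i\ge t\quad\Longrightarrow\quad\Psi_i(x,u)=0\ \ \forall i>t.$$

The next lemma is the usual resisting-oracle argument.

**Lemma 5.** *Let $V_1,\dots,V_m$ be infinite-dimensional subspaces of $H$. Consider problems with a common set $C$, indexed by the linear isometries $U:\mathbb R^m\to H$ with $Ue_i\in V_i$. Suppose that the answer at $x$ is a fixed function of $x$, $U^*x$ and $U\Psi(x,U^*x)$, where $\Psi$ has the chain property. For every deterministic method making $n<m$ calls, there is a $U$ for which the output is orthogonal to $Ue_i$ for all $i>n$.*

**Proof.** After the $t$-th call point is announced, choose a unit vector $Ue_t\in V_t$ orthogonal to the first $t$ call points and to the earlier $Ue_i$. All later vectors will also be orthogonal to these call points. By the chain property, the $t$-th answer therefore depends only on $Ue_1,\dots,Ue_t$, and it can be given at once. After the output is announced, choose the remaining vectors orthonormal, and orthogonal to the output, the call points and the earlier vectors. □

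The next lemma constructs a chain with a prescribed size and a prescribed conditioning on each of its blocks.

**Lemma 6.** *Let $L/32\ge\gamma_1\ge\dots\ge\gamma_q>0$, let $\varrho_1>0$ and $\varrho_{k+1}=\varrho_k/2$, and put $n_k=\lfloor(L/(32\gamma_k))^s\rfloor$. Split $\{1,\dots,m\}$ into consecutive blocks of lengths $n_1,\dots,n_q$. For $i$ in block $k$, set $\xi_i=\varrho_k/\sqrt{n_k}$ and $d_i=\gamma_k$. Then there are $c\in\mathbb R$ and a tridiagonal matrix $M$ with $\|M\|\le L$ such that*

$$M\xi-ce_1=-(d_i\xi_i)_{i=1}^m.\tag{10}$$

*The matrix is skew-symmetric if $s=1$, and symmetric positive semidefinite if $s=\frac12$.*

**Proof.** The sequence $\xi_i$ is positive and nonincreasing. Put $\Phi_i=\sum_{l\ge i}d_l\xi_l^2$ and $\Phi_{m+1}=0$. For $i$ in block $k$,

$$\Phi_i\le\tfrac43\gamma_k\varrho_k^2=\tfrac43n_k\gamma_k\xi_i^2.\tag{11}$$

It suffices to arrange $\xi_i(M\xi)_i=\Phi_{i+1}-\Phi_i$ for $i\ge2$. The first coordinate of (10) then defines $c$.

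For $s=1$, take

$$M=\sum_{i=2}^m\frac{\Phi_i}{\xi_{i-1}\xi_i}\big(e_{i-1}e_i^{\mathsf T}-e_ie_{i-1}^{\mathsf T}\big).$$

The required identity is immediate. By (11), $\|M\|\le\frac83\max_kn_k\gamma_k\le L$.

For $s=\frac12$, take $M=\sum_{i=2}^ma_ia_i^{\mathsf T}$, where

$$a_i=\frac1{\sqrt{d_i}\,\xi_i}\Big(\frac{2\Phi_i}{\xi_{i-1}}e_{i-1}-\frac{\Phi_i+\Phi_{i+1}}{\xi_i}e_i\Big).$$

Then $\langle a_i,\xi\rangle=\sqrt{d_i}\,\xi_i$. Hence $\xi_i(M\xi)_i=2\Phi_{i+1}-(\Phi_i+\Phi_{i+1})$ for $i\ge2$, as required. By (11), both entries of $a_i$ have modulus at most $\frac83n_k\sqrt{\gamma_k}$. The matrix with rows $a_i^{\mathsf T}$ is bidiagonal, so $\|M\|\le\frac{256}9\max_kn_k^2\gamma_k\le L$. □

**Lemma 7.** *For every $m$ there is a concave differentiable $\zeta:\mathbb R^m\to\mathbb R$, nondecreasing in each coordinate, with*

$$\min_iu_i\le\zeta(u)\le\min_iu_i+\tfrac1{64}.\tag{12}$$

*Its gradient has norm at most $1$, is $400m$-Lipschitzian, and has the chain property.*

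*Moreover, let $\zeta$ be any function satisfying (12), and suppose that*

$$\frac{\|u\|^2}{2m}-\zeta(u)\le-\frac12+\frac1{64}.\tag{13}$$

*Then $\|u\|\le\frac54\sqrt m$, and $\|u-u'\|\ge\frac25\sqrt m$ for every $u'$ with at least $m/2$ zero coordinates.*

**Proof.** Put $\lambda=1/(400m)$ and

$$\zeta(u)=\max_v\Big\{\min_i(v_i+4\lambda i)-\frac{\|v-u\|^2}{2\lambda}\Big\}.$$

Thus $-\zeta$ is the Moreau envelope of a convex, $1$-Lipschitzian, coordinatewise nonincreasing function. This gives concavity, monotonicity in each coordinate, and both gradient bounds. Inequality (12) follows from $4\lambda m+\lambda/2\le1/64$.

The maximizer $v$ satisfies $\|v-u\|\le\lambda$, and $\nabla\zeta(u)$ is a convex combination of the $e_i$ whose indices attain the minimum at $v$. If $u_i=0$ for $i\ge t$, then $v_i+4\lambda i>v_t+4\lambda t$ for $i>t$. This proves the chain property.

Finally, $\zeta(u)\le\frac1m\sum_iu_i+\frac1{64}$. Hence (13) gives $\|u-\mathbf 1\|\le\sqrt m/4$, where $\mathbf 1=(1,\dots,1)$. Since $\|u'-\mathbf 1\|\ge\sqrt{m/2}$, both conclusions follow. □

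**Theorem 2.** *Let $H$ be infinite-dimensional, $K\ge32\eta$ and $s\in\{1,\frac12\}$. Let $\omega$ be any profile and $0<\varepsilon\le R/2$. Every deterministic method making $n\le N(\varepsilon)/128$ calls has error greater than $\varepsilon/8$ on some problem in $\mathcal P_s(\omega,R)$.*

**Proof.** Put $X=(\delta/(\eta\varepsilon))^2$, so that $N(\varepsilon)=I(\varepsilon)+X$.

*Case 1: $I(\varepsilon)\ge X$.* Then $n\le I(\varepsilon)/64$. Put $r_k=2^{-k}R$, let $h$ be the first index with $r_h\le\varepsilon$, and set $q=h+1$. Apply Lemma 6 with

$$\varrho_k=r_k/2,\qquad \gamma_k=\eta b_k,\qquad b_k=b(r_k)\qquad(1\le k\le q).$$

This is allowed because $\eta b_k\le\eta L/K\le L/32$.

Write $H=H_1\oplus\dots\oplus H_q$ with infinite-dimensional orthogonal summands, and let $x^k$ be the component of $x$ in $H_k$. Let $U$ be an isometry with $Ue_i\in H_k$ for $i$ in block $k$. Define

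$$C=\{x:\|x^k\|\le\varrho_k\ \ \forall k\},\qquad Ax=U(MU^*x-ce_1),\qquad Fx=\eta x.$$

Conditions (CD1) and (CD2) hold. If $s=\frac12$, both mappings are gradients of convex quadratics.

Put $\hat x=U\xi$. Then $\|\hat x^k\|=\varrho_k$, so $\|\hat x\|\le R$ and

$$\langle\hat x^k,\hat x^k-x^k\rangle\ge\tfrac12\|\hat x^k-x^k\|^2\qquad\forall x\in C.\tag{14}$$

By (10), $A\hat x=-\eta\sum_kb_k\hat x^k$. Thus $\langle A\hat x,x-\hat x\rangle>0$ for $x\in C\setminus\{\hat x\}$. By monotonicity, $S=\{\hat x\}$.

We next check the profile. Let $0<\beta\le L/K$. Strong monotonicity and the variational inequality for $x_\beta$ give

$$\beta\eta\|x_\beta-\hat x\|^2\le\langle A\hat x+\beta\eta\hat x,\hat x-x_\beta\rangle=\eta\sum_k(\beta-b_k)\langle\hat x^k,\hat x^k-x_\beta^k\rangle.$$

By (14), the terms with $b_k\ge\beta$ are nonpositive. If there are no other terms, then $x_\beta=\hat x$. Otherwise let $l$ be the first index with $b_l<\beta$. The Cauchy–Schwarz inequality and the definition of $b$ give

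$$\|x_\beta-\hat x\|\le\Big(\sum_{k\ge l}\varrho_k^2\Big)^{1/2}\le r_l<\omega(\beta).$$

So the problem belongs to $\mathcal P_s(\omega,R)$ for every admissible $U$.

Since $n_k\ge\kappa(r_k)^s/64$,

$$n\le\frac{I(\varepsilon)}{64}\le\frac1{64}\sum_{k=1}^h\kappa(r_k)^s\le\sum_{k=1}^hn_k.$$

The mapping $u\mapsto Mu-ce_1$ has the chain property. By Lemma 5, there is a $U$ for which the output is orthogonal to $\hat x^q$. Its error is at least $\varrho_q=r_h/4>\varepsilon/8$.

*Case 2: $X>I(\varepsilon)$.* Then $X>\sqrt{32}\ln2>1$. With $m=\lfloor X\rfloor$, we have $n\le X/64\le m/2$. Put $\ell=\delta/(2\eta m)$, so that $\varepsilon/2\le\ell\sqrt m\le\varepsilon$. With $\zeta$ from Lemma 7, take $C=H$, $A=0$ and $F=\nabla f$, where

$$f(x)=\frac\eta2\|x\|^2-\frac{\delta\ell}2\,\zeta(U^*x/\ell).$$

Condition (CD2) holds because $\|\nabla\zeta\|\le1$. Also $x_\beta=\hat x$ for every $\beta$.

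We have $\hat x=\ell Uu$, where $u$ minimizes $\|u\|^2/(2m)-\zeta(u)$. Comparison with $\mathbf 1$ gives (13). Hence $\|\hat x\|\le\frac54\varepsilon\le R$, and the problem lies in $\mathcal P_s(\omega,R)$. By Lemmas 5 and 7, the error is at least $\frac25\ell\sqrt m\ge\varepsilon/5$ for some $U$. □

## 5. Examples and Hölder Error Bounds

Theorems 1 and 2 reduce the determination of an optimal rate to the evaluation of (3). Table 1 lists four examples.

**Table 1.** Optimal worst-case deterministic error on $\mathcal P_s(\omega,R)$ in infinite dimension, as $n\to\infty$ with all other parameters fixed and $\nu>0$. Algorithm 1 attains every entry.

| $\omega(\beta)$ for small $\beta$ | $\delta=0$ | $\delta>0$ |
|---|---|---|
| $0$ (exact regularization, cf. [23]) | $e^{-\Theta(n)}$ | $\Theta(n^{-1/2})$ |
| $\exp(-\beta^{-\nu})$ | $e^{-\Theta(n^{\nu/(\nu+s)})}$ | $\Theta(n^{-1/2})$ |
| $\beta^\nu$ | $\Theta(n^{-\nu/s})$ | $\Theta(n^{-\min\{\nu/s,\,1/2\}})$ |
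| $(\ln(1/\beta))^{-\nu}$ | $\Theta((\ln n)^{-\nu})$ | $\Theta((\ln n)^{-\nu})$ |

We now turn to a condition that does not mention the path:

$$\langle Ax,x-P_Sx\rangle\ge\alpha\operatorname{dist}(x,S)^p\qquad\forall x\in C,\tag{15}$$

where $\alpha>0$ and $p\ge1$. For $A=\nabla g$, it follows from the usual growth condition $g(x)-\min_Cg\ge\alpha\operatorname{dist}(x,S)^p$. Condition (15) carries more information than the profile it implies, so optimality under (15) needs a separate proof.

**Theorem 3.** *Let $s\in\{1,\frac12\}$.*

(i) *Assume (CD1)–(CD3) and (15). If $p>1$, then Algorithm 1, which uses neither $\alpha$ nor $p$, satisfies*
$$\|x^{(n)}-\hat x\|=O\big(n^{-\frac1{2s(p-1)}}+\delta n^{-1/2}\big).$$
*The constant depends only on $L,K,\eta,\delta,\alpha,p$ and on upper bounds for $\|x_0-\hat x\|$ and $\|F\hat x\|$. If $p=1$ and $\delta=0$, the convergence is R-linear.*

(ii) *Let $p\ge2$, let $H$ be infinite-dimensional, and let $2n\ge32^{s(p-1)}$. For every deterministic method making $n$ calls, there is a problem in case $s$ on which its error is at least*
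$$\tfrac25\,(2n)^{-\frac1{2s(p-1)}}.$$
*This problem has $L=403$, satisfies (15) with $\alpha=2^{-p}$, and has $Fx=x-e$ for a fixed unit vector $e$, with $\|\hat x\|\le1$ and $\|F\hat x\|\le1$. If $s=\frac12$, it also satisfies the growth condition with the same $\alpha$.*

**Proof.** (i) By Lemma 1, $\|Fx_\beta\|\le\Gamma:=(1+K/\eta)\|F\hat x\|+\delta$. Put $z=P_Sx_\beta$ and $d=\|x_\beta-z\|$. Testing the variational inequality for $x_\beta$ at $z$ gives $\alpha d^p\le\beta\Gamma d$. Testing it at $\hat x$ gives $\langle Fx_\beta,x_\beta-\hat x\rangle\le0$. Together with (1), the latter implies

$$\eta\|x_\beta-\hat x\|^2\le\langle F\hat x,\hat x-x_\beta\rangle\le\langle F\hat x,z-x_\beta\rangle\le\|F\hat x\|\,d.$$

If $p>1$, the problem therefore has a profile $\omega(\beta)=O(\beta^{1/(2(p-1))})$. If $p=1$, then $x_\beta=\hat x$ whenever $\beta\Gamma<\alpha$. Theorem 1 gives both assertions.

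(ii) Put $m=2n$.

*Step 1: a model operator.* We construct a coordinatewise nondecreasing function $\zeta$ satisfying (12) and a monotone mapping $G$ of $\xi=(w,u)\in\mathbb R\times\mathbb R^m$. The $u$-component of $G$ will have the chain property, $G$ will vanish on $Z=\{w\le\zeta(u)\}$, and

$$\langle G\xi,\xi-\xi'\rangle\ge\tfrac12\min\{1,(w-\zeta(u))_+\}^2\qquad\forall\xi'\in Z.\tag{16}$$

For $s=1$, take $\zeta(u)=\min_iu_i$. Let $T$ perform, successively for $i=1,\dots,m$, the replacement

$$(w,u_i)\ \longleftarrow\ (\min\{w,u_i\},\ \max\{w,u_i\}),$$

and put $G=\mathrm{Id}-T$. Each replacement is nonexpansive, so $G$ is monotone and $2$-Lipschitzian. Points of $Z$ are fixed by $T$, whence $\langle G\xi,\xi-\xi'\rangle\ge\frac12\|G\xi\|^2$ for $\xi'\in Z$. The first coordinate of $G\xi$ is $(w-\zeta(u))_+$, which proves (16). If $u_i=0$ for $i\ge t$, then $w\le0$ after replacement $t$, and the later replacements change nothing. This is the chain property.

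For $s=\frac12$, take $\zeta$ from Lemma 7 and put $\varphi(t)=\int_0^t\min\{1,r_+\}\,dr$. Let $G$ be the gradient of the convex function $\varphi(w-\zeta(u))$. It vanishes on $Z$ and inherits the chain property from $\nabla\zeta$. Convexity gives (16).

*Step 2: scaling.* Put $\tau=m^{-1/(s(p-1))}\le1/32$ and $\ell=\sqrt{\tau/m}$. For an isometry $U:\mathbb R^m\to e^\perp$, define

$$Dx=(w,u)=\Big(\frac{\langle x,e\rangle}\tau,\frac{U^*x}\ell\Big),\qquad Ax=\tau^pD^*G(Dx)-U(U^*x)_-,$$

$$C=\{x:\ 0\le\langle x,e\rangle\le\tau,\ \ \|x-\langle x,e\rangle e\|\le1\}.$$

Here $v_-=\max\{-v,0\}$ coordinatewise. The last term of $A$ is the gradient of the convex function $\frac12\|(U^*x)_-\|^2$. Hence $A$ is monotone, and Lemma 5 applies to this family.

If $s=1$, then $\tau^p\|D\|^2=\max\{\tau^{p-2},1\}=1$, so $A$ is $3$-Lipschitzian. If $s=\frac12$, then $\tau^p/\ell^2=1/m$, and the Lipschitz constant is at most

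$$\tau^p\big(\tau^{-2}+\ell^{-2}+400m\ell^{-2}\big)+1\le403.$$

*Step 3: the error bound.* The mapping $A$ vanishes on the closed set $S_0=\{x\in C:w\le\zeta(u),\ u\ge0\}$, which contains $0$. For $x\in C$, put $r=(w-\zeta(u_+))_+$ and $a=\|(U^*x)_-\|$. Then $a\le1$ and $r\le\min\{1,(w-\zeta(u))_+\}$.

Replacing $(w,u)$ by $(w-r,u_+)$, and keeping the remaining component of $x$, gives a point of $S_0$. Thus $\operatorname{dist}(x,S_0)\le\tau r+a$. By (16) and $p\ge2$, every $z\in S_0$ satisfies

$$\langle Ax,x-z\rangle\ge\tfrac12(\tau^pr^2+a^2)\ge\tfrac12\big((\tau r)^p+a^p\big)\ge2^{-p}\operatorname{dist}(x,S_0)^p.$$

It follows that $S=S_0$ and that (15) holds. For $s=\frac12$, the potential $g=\tau^p\varphi(w-\zeta(u))+a^2/2$ vanishes on $S$ and is at least $\frac12(\tau^pr^2+a^2)$ on $C$. This gives the growth condition.

*Step 4: the solution.* We have $\hat x=P_Se$. Since $0\in S$, both $\|\hat x\|$ and $\|F\hat x\|$ are at most $1$. Write $D\hat x=(w,u)$, and compare $\hat x$ with the point $\tau e+\ell U\mathbf 1\in S$. This gives

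$$(1-\tau w)^2+\frac{\tau\|u\|^2}m\le(1-\tau)^2+\tau,\qquad\text{hence}\qquad \frac{\|u\|^2}{2m}-w\le-\frac12+\frac\tau2.$$

Since $w\le\zeta(u)$ and $\tau\le1/32$, inequality (13) holds. By Lemmas 5 and 7, the error is at least $\frac25\ell\sqrt m=\frac25\sqrt\tau$ for some $U$. □

**Remark 2.** Take $s=1$ and $p=2$ in this construction, drop the last term of $A$, and let $C=H$. Then $\ell=\tau$, and $T'=\mathrm{Id}-A$ is nonexpansive with

$$\operatorname{dist}(x,\operatorname{Fix}T')\le\|x-T'x\|\qquad\forall x\in H.$$

The averaged iteration of $T'$ therefore converges linearly to some fixed point. Step 4 is unchanged, however. For $n\ge16$, no deterministic method can approximate $P_{\operatorname{Fix}T'}e$ on all these mappings with error below $\frac25(2n)^{-1/2}$. Selecting a solution can thus be exponentially more expensive than finding one.

## 6. Conclusions

For HVIP (1) under (CD1)–(CD3), formula (3) gives the worst-case deterministic cost of approximation in norm on every profile class in infinite dimension. It is exact up to absolute constants in the cost and the accuracy. The three questions of the Introduction have the following answers.

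(i) The best possible speed is described by (3). No deterministic use of inertia or memory improves on Algorithm 1 by more than these constants on any profile class. For gradients, acceleration replaces $\kappa(r)$ by its square root.

(ii) The regularization parameter can be selected by test (5), without knowing an error bound or a regularization threshold.

(iii) Passing from a Lipschitzian to a generalized Lipschitzian upper level adds the term $(\delta/(\eta\varepsilon))^2$ to the cost.

These are statements about classes of problems, and a particular problem with further structure may be easier. We do not prove lower bounds for randomized methods, or optimality under (15) for $p<2$. Unlike the methods of [4], Algorithm 1 needs valid values of $L,K,\eta$ and $\delta$.
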